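# Reliable Solution for an Anisotropic Quasilinear Elliptic Equation with Coefficients Merely Measurable in the Temperature

Claude

*Autonomous unpublished manuscript*

The equation $-\operatorname{div}(A(x,u)\nabla u)=f$ is studied with mixed Dirichlet and Newton boundary conditions in a Lipschitz, piecewise $C^{1,1}$ domain of any dimension $d\ge2$. The symmetric, uniformly elliptic matrix $A$ is Lipschitz continuous in $x$ but only measurable in $u$. For square integrable sources, the weak solution is unique and obeys the comparison principle. If the sources also have bounded variation, the Dirichlet datum is Lipschitz, and the boundary is regularly partitioned, then the solution depends Hölder continuously, in $L^2$, on the *primitive* of $A$ with respect to $u$. The main consequences of the Kirchhoff transformation thus hold for anisotropic media, where the transformation is not available. As an application, the worst scenario problem is solvable, and its Galerkin approximations converge, without any bound on the slope of the uncertain coefficients.

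*Key Words:* quasilinear elliptic equation; anisotropic heat conduction; uniqueness; uncertain data; Kirchhoff transformation.

## 1. INTRODUCTION: MAXIMIZATION PROBLEM

In Hlaváček's approach to uncertain data [11], a heated body is assessed under the most dangerous conductivity law that the measurements allow. Chleboun [7] analyzed this problem for a scalar law $a(u)$ in one dimension. There the Kirchhoff transformation linearizes the equation. It gives uniqueness, and it shows that a perturbation of $a$ affects the temperature only through its primitive [7, (4.1)].

The materials that motivated the theory, such as laminated transformer cores [12], are anisotropic, and no change of the unknown linearizes their equation. Their treatment rests on a bound $C_L$ for the slope of the coefficients, which provides both uniqueness and compactness. We show that this bound is unnecessary. The state problem reads

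$$-\operatorname{div}(A(x,u)\nabla u)=f\ \text{ in }\Omega,\qquad u=\bar u\ \text{ on }\Gamma_1,\qquad A(x,u)\nabla u\cdot n+\alpha u=g\ \text{ on }\Gamma_2 .$$

The following assumptions are in force throughout. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and Lipschitz. Its boundary is the disjoint union of relatively open sets $\Gamma_1,\Gamma_2$ and a closed set $S$ of edges. For some $c_0>0$:

* the $r$-neighborhood of $S$ has measure at most $r^2/c_0$ for $r\le1$;
* in the ball of radius $c_0\min\{1,\operatorname{dist}(x_0,S)\}$ around any $x_0\in\partial\Omega\setminus S$, the domain lies, after a rotation, above the graph of a function with $C^{1,1}$ norm at most $1/c_0$, and this part of the boundary is contained in $\Gamma_1$ or in $\Gamma_2$.

Lipschitz polyhedra with one boundary condition on each face are included. Further, $f\in L^2(\Omega)$, $g\in L^2(\Gamma_2)$, $\bar u\in H^1(\Omega)$, and $\alpha\ge0$ is Lipschitz on $\partial\Omega$. We suppose that $\Gamma_1\ne\emptyset$ or $\alpha\not\equiv0$. With $V=\{\varphi\in H^1(\Omega):\varphi|_{\Gamma_1}=0\}$, the weak problem is: Find $u\in\bar u+V$ such that

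$$\int_\Omega A(x,u)\nabla u\cdot\nabla\varphi+\int_{\Gamma_2}\alpha u\varphi=\int_\Omega f\varphi+\int_{\Gamma_2}g\varphi\qquad\forall\varphi\in V.\tag{1.1}$$

The law $A$ belongs to the class $\mathcal A$ of symmetric Borel matrix fields on $\mathbb R^d\times\mathbb R$ with

$$\lambda I\le A(x,t)\le\Lambda I,\qquad |A(x,t)-A(y,t)|\le L|x-y|,$$

where $\lambda,\Lambda,L>0$ are fixed. No continuity in $t$ is assumed. The class $\mathcal A$ is weakly\* compact in $L^\infty$. Let $\mathcal U_{\rm ad}\subset\mathcal A$ be nonempty and weakly\* closed. As in [7], we choose subdomains $G_1,\dots,G_J$ and put

$$\Phi(u)=\max_{1\le j\le J}\,(\operatorname{meas}G_j)^{-1}\int_{G_j}u\,dx .$$

Writing $u(A)$ for the solution of (1.1) and $\Psi(A)=\Phi(u(A))$, we arrive at the Maximization Problem: Find

$$A^0=\arg\max_{A\in\mathcal U_{\rm ad}}\Psi(A).\tag{1.2}$$

Theorem 5.1 shows that $u(A)$ is unique, so that (1.2) makes sense. For sources of bounded variation, Lipschitz $\bar u$, and a regular partition of the boundary, Theorem 5.2 gives

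$$\|u(A)-u(\tilde A)\|_{L^2(\Omega)}\le C\,\|A-\tilde A\|_K^{\gamma},\qquad \|E\|_K=\sup_{x\in\Omega}\ \sup_{t_1<t_2}\Big|\int_{t_1}^{t_2}E(x,t)\,dt\Big|,\tag{1.3}$$

with $C,\gamma>0$ independent of $A,\tilde A\in\mathcal A$. The right-hand side can be small even if the two laws are far apart at every temperature. Problem (1.2) is treated in Section 6.

Uniqueness theorems for (1.1) go back to Douglas, Dupont, and Serrin [8]. Hlaváček, Křížek, and Malý [12] allow $A$ to be measurable in $x$ and Lipschitz in $t$, which is still the usual hypothesis (see, e.g., [13]). Weaker moduli of continuity, scalar coefficients, and counterexamples are discussed in [1, 3]. Theorem 5.1 exchanges the roles that $x$ and $t$ have in [12].

The closest method is the theory of anisotropic degenerate parabolic equations of Chen and Perthame [6], extended to $x$-dependent diffusion by Chen and Karlsen [4]. We borrow its level set functions and dissipation measure, together with Kružkov's doubling of variables [15]. For equal laws, our interior estimate is in substance a stationary version of the Kato inequality of that theory. Dirichlet problems are treated in [14], and [9] considers a zero flux condition on a part of the boundary across which there is no diffusion. The continuous dependence estimates of [5] compare the square roots of the two matrices pointwise. Dependence on the primitive alone is classical in the isotropic case [2].

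Two steps take us beyond these works. In Section 3, we use the ratio of the two dissipations as a weight in the Cauchy–Schwarz inequality. This ratio has bounded variation in the temperature, which brings in the primitive of $A-\tilde A$. In Section 4, we handle the conormal condition, whose direction may jump with $u$, by a one-dimensional Kirchhoff transformation in a thin boundary layer.

## 2. KIRCHHOFF TRANSFORMATION

What remains of the transformation in the matrix case is a chain rule. Recall that $\nabla u=0$ a.e. on the preimage under $u\in H^1$ of any null set.

**LEMMA 2.1.** *Let $c(x,t)$ be bounded, Borel, and Lipschitz in $x$ uniformly in $t$. If $u\in H^1(\Omega)$, then*

$$\nabla\int_0^{u}c(x,t)\,dt=c(x,u)\nabla u+\int_0^u\nabla_xc(x,t)\,dt .$$

*Proof.* For a.e. $t$, the function $1_{\{u>t\}}$ has bounded variation. The coarea formula gives $\int\zeta(x,u)\nabla u\,dx=\int_{\mathbb R}\int\zeta(x,t)\,dD1_{\{u>t\}}\,dt$ for bounded Borel $\zeta$. Apply the product rule to $c(\cdot,t)(1_{\{u>t\}}-1_{\{0>t\}})$ and integrate in $t$. ∎

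For $u,v\in H^1(\Omega)$ we write

$$w=(u-v)_+,\qquad \sigma=1_{\{u>v\}}\big(A(x,u)\nabla u-A(x,v)\nabla v\big).$$

Both terms of $\sigma$ contain the same law. Lemma 2.1, applied to $\max\{u,v\}$ and $v$, yields

$$\int_\Omega\sigma\cdot X=-\int_\Omega\int_{v<t<u}\operatorname{div}_x(AX)\,dt\,dx+\int_{\partial\Omega}\int_{v<t<u}AX\cdot n\,dt\,ds\tag{2.1}$$

for every Lipschitz vector field $X$.

**LEMMA 2.2.** *If $A_k\to A$ weakly\* in $\mathcal A$ and $u_k\rightharpoonup u$ in $H^1(\Omega)$, then $A_k(x,u_k)\nabla u_k\rightharpoonup A(x,u)\nabla u$ in $L^2$.*

*Proof.* The fluxes are bounded in $L^2$. For a smooth field $X$ with compact support,

$$\int A_k(x,u_k)\nabla u_k\cdot X=-\int\int_0^{u_k}\operatorname{div}_x(A_kX)\,dt\,dx.$$

The functions $\operatorname{div}_x(A_kX)$ converge weakly\* in $L^\infty(\Omega\times\mathbb R)$, and $1_{\{u_k>t\}}-1_{\{0>t\}}$ converges in $L^1(\Omega\times\mathbb R)$. ∎

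Let $V_h\subset V$ be finite-dimensional subspaces such that $\operatorname{dist}(\varphi,V_h)\to0$ as $h\to0$ for each $\varphi\in V$. A Galerkin solution is a function $u_h\in\bar u+V_h$ satisfying (1.1) for all $\varphi\in V_h$.

**THEOREM 2.1.** *For each $A\in\mathcal A$, Galerkin solutions and weak solutions exist. They are bounded in $H^1(\Omega)$ uniformly in $A$ and $h$. If $A_k\to A$ weakly\*, then every weak cluster point of corresponding weak solutions, or of Galerkin solutions with $h_k\to0$, solves (1.1) with the law $A$.*

*Proof.* Testing by $u-\bar u$ or $u_h-\bar u$ gives the bound. The Galerkin system is coercive, and it is continuous by Lemma 2.2, so Brouwer's theorem provides a solution. Lemma 2.2 also justifies the passage to the limit. The choice $A_k=A$ then gives a weak solution. ∎

## 3. INTERIOR ESTIMATE

In Sections 3–5, $u$ and $v$ are solutions with laws $A,\tilde A$ and sources $(f,g)$, $(\tilde f,\tilde g)$, respectively. We put

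$$F=A(x,u)\nabla u,\qquad\tilde F=\tilde A(x,v)\nabla v,\qquad G=1+|u|+|v|+|\nabla u|+|\nabla v| .$$

The positive constants $c,C,N$ may change from line to line. They depend only on the geometry, on $\lambda,\Lambda,L,\alpha$, and on bounds for the $H^1$ norms of $u,v$ and the $L^2$ norms of the sources.

**LEMMA 3.1.** *Let $0<\varepsilon\le1/2$ and $0<r\le1$, and let $u,v$ solve their differential equations in a ball $B_{2r}$. Suppose that a bounded matrix field $E$, of class $C^1$ in $x$ with bounded gradient, satisfies there*

$$|\tilde A-A-E|\le C\varepsilon,\qquad\Big|\int_{t_1}^{t_2}E\,dt\Big|+\Big|\int_{t_1}^{t_2}\nabla_xE\,dt\Big|\le\delta_1\quad\forall t_1<t_2.\tag{3.1}$$

*Let $\varphi\ge0$ be supported in $B_r$, with $|D^k\varphi|\le Cr^{-k}$ for $k\le2$. Then*

$$\int\sigma\cdot\nabla\varphi\le \frac{C\varepsilon}{r}\int_{B_{2r}}G+C\varepsilon\int_{B_{2r}}(|f|+|\tilde f|)+C\int_{B_r}\Sigma+C\delta_1(\varepsilon r)^{-N},$$

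*where $\Sigma(x)=\iint\rho(x-y)\rho(x-z)(f(y)-\tilde f(z))_+\,dy\,dz$ and $\rho$ is a standard mollifier of radius $\varrho=\varepsilon r$.*

*Proof. Step 1: Averages on level sets.* Fix $x\in B_r$ and write $\langle\,\cdot\,\rangle$ for integration against $\rho(x-y)\,dy$. Define a probability measure $\nu$ on $\mathbb R$ by $\int\zeta\,d\nu=\langle\zeta(u)\rangle$, and let $\nu'$ be the density of its absolutely continuous part. Put

$$p(t)=\langle1_{\{u>t\}}\rangle,\qquad P(t)=\nabla_xp(t),$$

$$m(t)=\int_{\{u>t\}}\big(\rho(x-y)f+(\nabla\rho)(x-y)\cdot F\big)\,dy .$$

A tilde marks the same objects for $v$. Testing the equation by $\rho(x-y)\int_{-\infty}^{u(y)}\zeta$, where $\zeta$ is bounded with compact support, gives

$$\int\zeta m\,dt=\langle\zeta(u)\,F\cdot\nabla u\rangle .\tag{3.2}$$

Since $m$ is right-continuous, $m\ge0$ everywhere. Both its supremum and its variation are at most

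$$M(x)=\int\big(\rho(x-y)|f|+|\nabla\rho(x-y)|\,|F|\big)\,dy\le C\varrho^{-d-1}.$$

The supremum and variation of $P$ are at most $C/\varrho$.

For a bounded matrix field $H(y,t)$, define $[H]_u\in L^1(\mathbb R;\mathbb R^d)$ by

$$\int\zeta\,[H]_u\,dt=\langle\zeta(u)H(y,u)\nabla u\rangle .$$

The density exists because $\nabla u$ vanishes on preimages of null sets. Clearly $[I]_u=P$. If $|H\xi|^2\le\beta A\xi\cdot\xi$ for all $\xi$, then

$$|[H]_u|^2\le\beta\,m\,\nu'\quad\text{a.e.}\tag{3.3}$$

Indeed, take for $\zeta$ the indicator of a short interval, use the Cauchy–Schwarz inequality and (3.2), and differentiate.

Let $A_0(t)=A(x,t)$, $Q=[A]_u$, and $\tilde Q=[\tilde A]_v$. Then

$$Q=A_0P+R,\qquad\tilde Q=A_0\tilde P+\tilde R+Y,\tag{3.4}$$

where $R=[A-A_0]_u$, $\tilde R=[\tilde A-E-A_0]_v$, and $Y=[E]_v$. We have

$$|R|^2\le C\varepsilon^2m\nu',\qquad Q\cdot P\le(1+C\varepsilon^2)m\nu',\tag{3.5}$$

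and the same inequalities with tildes. The first follows directly from (3.3). For the second, take $H=\frac12A_0^{-1/2}(A+A_0)$ and note that

$$|H\xi|^2=A\xi\cdot\xi+\tfrac14|A_0^{-1/2}(A-A_0)\xi|^2,\qquad |[H]_u|^2=Q\cdot P+\tfrac14|A_0^{-1/2}R|^2 .$$

For $\tilde Q\cdot\tilde P$, repeat this argument with $\tilde A(y,t)$ and $\tilde A(x,t)$.

Lemma 2.1 and (3.1) give $|\int_{t_1}^{t_2}Y\,dt|\le C\delta_1/\varrho$. Hence, for every function $Z$ of bounded variation,

$$\Big|\int YZ\,dt\Big|\le C\delta_1\varrho^{-1}\big(\sup|Z|+\operatorname{Var}Z\big).\tag{3.6}$$

*Step 2: The doubled flux.* Consider the smooth field

$$\mathcal F(x)=\iint\rho(x-y)\rho(x-z)1_{\{u(y)>v(z)\}}\big(F(y)-\tilde F(z)\big)\,dy\,dz .$$

Its divergence has four terms. The definition of $m$ expresses the one containing $\nabla\rho(x-y)\cdot F(y)$. For the one containing $\nabla\rho(x-z)\cdot\tilde F(z)$, test the equation of $v$ by $\rho(x-z)$. This shows that the integrand defining $\tilde m$ has integral $-\tilde m(t-)$ over $\{v<t\}$. The other two terms are given by the definitions of $Q$ and $\tilde Q$. Altogether,

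$$-\operatorname{div}\mathcal F\le\int(Q\cdot\tilde P+\tilde Q\cdot P)\,dt-\int m(t)\,d\tilde\nu-\int\tilde m(t-)\,d\nu+\Sigma .\tag{3.7}$$

Introduce the weight

$$q(t)=\frac{\tilde m(t)+\varepsilon}{m(t)+\varepsilon}.$$

By (3.4) and the ellipticity of $A_0$,

$$q^{-1}(qQ-\tilde Q)\cdot(qP-\tilde P)\ge-C\big(q|R|^2+q^{-1}|\tilde R|^2\big)-Y\cdot(P-q^{-1}\tilde P).$$

Expand the left-hand side, and use (3.5) together with $qm\le\tilde m+\varepsilon$ and $q^{-1}\tilde m\le m+\varepsilon$. We obtain

$$Q\cdot\tilde P+\tilde Q\cdot P\le(1+C\varepsilon^2)\big((\tilde m+\varepsilon)\nu'+(m+\varepsilon)\tilde\nu'\big)+Y\cdot(P-q^{-1}\tilde P).$$

The supremum and variation of $P-q^{-1}\tilde P$ are at most

$$C\varrho^{-1}(1+M/\varepsilon)(1+\tilde M/\varepsilon)\le C\varrho^{-N}.$$

Thus (3.6) and (3.7) imply

$$-\operatorname{div}\mathcal F\le C\varepsilon^2(M+\tilde M)+C\varepsilon+\Sigma+C\delta_1\varrho^{-N}.$$

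Multiply by $\varphi$ and integrate. As $\varepsilon^2/\varrho=\varepsilon/r$, the asserted bound holds for $\int\mathcal F\cdot\nabla\varphi$.

*Step 3: Return to $\sigma$.* By (3.4) and (3.6),

$$\begin{aligned}\mathcal F&=\int\big((1-\tilde p)Q-p\tilde Q\big)dt\\&=\int A(x,t)\nabla_x\big(p(1-\tilde p)\big)dt+O\big(\varepsilon\langle G\rangle+\delta_1/\varrho\big).\end{aligned}$$

Moreover, $\int_{B_r}\int|p-1_{\{u>t\}}|\,dt\,dx\le C\varrho\int_{B_{2r}}|\nabla u|$, and likewise for $v$. Integrating by parts and comparing with (2.1), we find

$$\Big|\int(\sigma-\mathcal F)\cdot\nabla\varphi\Big|\le C\Big(\frac{\varrho}{r^2}+\frac\varepsilon r\Big)\int_{B_{2r}}G+C\delta_1\varrho^{-N}.\qquad∎$$

## 4. BOUNDARY ESTIMATE

Suppose now that $f\le\tilde f$, $g\le\tilde g$, and $u\le v$ on $\Gamma_1$. Put $\delta=\|A-\tilde A\|_K$ and

$$\mathcal I(\varphi)=\int_\Omega\sigma\cdot\nabla\varphi+\int_{\Gamma_2}\alpha w\varphi .$$

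We need two moduli,

$$\omega(s)=\sup\{\|G\|_{L^2(D)}:D\subset\Omega,\ \operatorname{meas}D\le s\},$$

$$\mu(s)=\inf_{f_1,g_1}\big\{\|f-f_1\|_{L^1(\Omega)}+\|g-g_1\|_{L^1(\Gamma_2)}+s\|f_1\|_{C^{0,1}}+s\|g_1\|_{C^{0,1}}\big\}.$$

Both tend to zero with $s$. Also $\omega(2s)\le2\omega(s)$, and $\omega(s)\ge c\sqrt s$ for $s\le1$.

**LEMMA 4.1.** *If $0<\ell\le1$, $0<\varepsilon\le c\ell$, and $0\le\varphi\in W^{2,\infty}(\mathbb R^d)$, then*

$$\mathcal I(\varphi)\le C\|\varphi\|_{W^{2,\infty}}\Big(\omega(\ell^2)+\ell^{-N}\big(\omega(\varepsilon)+\mu(\varepsilon)+\delta\varepsilon^{-N}\big)\Big).\tag{4.1}$$

*Proof. Step 1: Localization.* Let $\|\varphi\|_{W^{2,\infty}}\le1$. Take a cutoff $\zeta$ equal to one within distance $\ell$ of $S$ and to zero beyond distance $2\ell$. Its support has measure $O(\ell^2)$, so $\|\nabla\zeta\|_{L^2}\le C$. The Cauchy–Schwarz inequality and the $W^{1,1}$ trace inequality give $\mathcal I(\zeta\varphi)\le C\omega(\ell^2)$.

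Split $(1-\zeta)\varphi$ into $O(\ell^{-d})$ nonnegative pieces of $W^{2,\infty}$ norm $O(\ell^{-2})$. Each piece is supported in an interior ball or in a boundary chart, with a margin of order $\ell$. Writing $\omega=\omega(\varepsilon)$, it suffices to prove

$$\mathcal I(\varphi)\le C\ell^{-N}\big(\omega+\mu(\varepsilon)+\delta\varepsilon^{-N}\big)\tag{4.2}$$

for one such piece $\varphi$, normalized to have norm at most one.

In a boundary chart, flatten the graph so that the domain becomes $\{x_d>0\}$, with $x=(x',x_d)$. The change of variables is $C^{1,1}$ and independent of $t$. It therefore preserves all our assumptions and bounds up to constant factors. Integrals below extend over the relevant part of the chart.

Let $E$ be the mollification of $\tilde A-A$ in $x$ at scale $\varepsilon$. In a boundary chart we first extend $\tilde A-A$ evenly in $x_d$. Then (3.1) holds with $\delta_1=C\delta/\varepsilon$. It also holds, with the same $E$, for the translated law $\tilde A(x+b,t)$, where $b$ is tangential and $|b|\le\varepsilon$. Since

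$$(f(y)-\tilde f(z+b))_+\le|f(y)-f(z+b)|,$$

the terms $\Sigma$ in Lemma 3.1 contribute at most $C\mu(\varepsilon)$ over any family of balls whose doubles have bounded overlap. For interior pieces, (4.2) now follows from Lemma 3.1.

*Step 2: Outside a boundary layer.* Let $\mathcal I^b,\sigma^b,w^b$ be formed with $v(x+b)$ in place of $v(x)$. Suppose $\Theta(x_d)\ge0$ vanishes for $x_d\le\varepsilon^2$ and satisfies $|\Theta^{(k)}|\le Cx_d^{-k}$ for $k\le2$. Decompose $\Theta\varphi$ over $O(\varepsilon^{-2d})$ Whitney balls with radii comparable to $x_d$, and apply Lemma 3.1 to each of them. Splitting the following integral at $x_d=\varepsilon$, we see that

$$\varepsilon\int_{\{x_d>c\varepsilon^2\}}\frac G{x_d}\le C\varepsilon\big(\omega\varepsilon^{-1}+\varepsilon^{-1/2}\big)\le C\omega .$$

Consequently,

$$\mathcal I^b(\Theta\varphi)\le C\big(\omega+\mu(\varepsilon)+\delta\varepsilon^{-N}\big).\tag{4.3}$$

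Fix a smooth cutoff $0\le\chi(x_d)\le1$ that equals one for $x_d\le\varepsilon^2$, vanishes for $x_d\ge2\varepsilon^2$, and satisfies $|\chi^{(k)}|\le C\varepsilon^{-2k}$.

*Step 3: A chart on $\Gamma_1$.* Take $b=0$ and

$$\Theta=(1-\chi)\big(1-(1-x_d/\varepsilon)_+^2\big).$$

Then $|\Theta'|\le C/\varepsilon$ and $\Theta''\le C\varepsilon^{-3}$, while $\Theta''\le0$ for $x_d>2\varepsilon^2$. Formula (2.1) with $X=\Theta'\varphi e_d$ gives

$$\mathcal I((1-\Theta)\varphi)\le C\int_{\{x_d<\varepsilon\}}G+C\varepsilon^{-3}\int_{\{x_d<2\varepsilon^2\}}w+C\varepsilon^{-1}\int_{\{x_d<\varepsilon\}}w .$$

Since $w$ has zero trace, $\int_{\{x_d<s\}}w\le Cs^{3/2}\omega$ for $s\le\varepsilon$. The right-hand side is thus at most $C\omega$, and (4.3) gives (4.2).

*Step 4: A chart on $\Gamma_2$.* Translation by $b$ changes $v$ by $O(\varepsilon)$ in $L^1$. It changes the trace of $v$, which belongs to $H^{1/2}$, by $O(\varepsilon^{1/2})$ in $L^1$. Hence (2.1) gives $|\mathcal I(\varphi)-\mathcal I^b(\varphi)|\le C\omega$. Let $k$ be a standard mollifier of radius $\varepsilon$ in $\mathbb R^{d-1}$. By (4.3) with $\Theta=1-\chi$, it remains to prove

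$$\int k(b)\,\mathcal I^b(\chi\varphi)\,db\le C(\omega+\mu(\varepsilon)).\tag{4.4}$$

Put $\eta=\omega\varepsilon^2$. We may assume $\delta_1\le\eta$, since otherwise $\delta\ge c\varepsilon^{7/2}$ and (4.2) is trivial. On the layer $D=\{x_d<2\varepsilon^2\}$,

$$\int_DG\le C\varepsilon\omega,\qquad\int_DG^2\le C\omega^2 .\tag{4.5}$$

We double only the tangential variables. Thus $u,F$ are evaluated at $x=(x',x_d)$, and $v,\tilde F$ at $y=(y',x_d)$, while $k=k(y'-x')$. Unmarked integrals are taken in $(x',y',x_d)$. Set $\hat A=A+E$ and

$$Z=\int_0^uA_{dd}(x,t)\,dt-\int_0^v\hat A_{dd}(x,t)\,dt,\qquad Z_0=\int_v^uA_{dd}(x,t)\,dt .$$

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[\eta,\infty)$, and $|\psi^{(j)}|\le C\eta^{-j}$.

By (3.1), $|Z-Z_0|\le\eta$. Therefore $\psi'(Z)$ and $\psi(Z)-1_{\{u>v\}}$ vanish unless $|u-v|\le C\eta$. In that range, the derivative of $Z$ in $x$ at fixed values of $u,v$ is $O(\eta)$.

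We shall use the following consequence of Lemma 2.1. Let $j<d$, and fix $y$. If $\kappa(x,t)$ vanishes for $|t-v|>C\eta$ and $|\kappa|+|\nabla_{x'}\kappa|\le K$, then

$$\kappa(x,u)\,\partial_ju=\partial_{x_j}[O(K\eta)]+O(K\eta).\tag{4.6}$$

Here the brackets contain a Sobolev function of the indicated size. The same holds with $(x,u)$ and $(y,v)$ interchanged.

Test both equations by $k\chi\varphi(x)\psi(Z)$, integrate over the remaining tangential variable, and subtract. The volume sources contribute $O(\varepsilon)$. Derivatives falling on $k$ or $\varphi$, and the explicit $x$-derivatives of $Z$, contribute $O(\omega)$ by (4.5). On the boundary we use $g\le\tilde g$, the Lipschitz continuity of $\alpha$, and $\psi(Z)(u-v)\ge(u-v)_+-C\eta$. The result is

$$\int k\chi'\varphi\,\psi(Z)(F_d-\tilde F_d)+\int k\chi\varphi\,\psi'(Z)\mathcal D+\iint_{\{x_d=0\}}k\alpha\varphi\,(u-v)_+\le C(\omega+\mu(\varepsilon)),\tag{4.7}$$

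where, with $a=A_{dd}(x,u)$ and $\hat a=\hat A_{dd}(x,v)$,

$$\mathcal D=aF\cdot\nabla u+\hat a\tilde F\cdot\nabla v-\hat aF_d\,\partial_dv-a\tilde F_d\,\partial_du .$$

To bound the second integral from below, put

$$T=\sum_{j<d}A_{dj}(x,u)\partial_ju,\qquad\tilde T=\sum_{j<d}\tilde A_{dj}(y,v)\partial_jv,\qquad\theta=\frac{\hat a}{\tilde A_{dd}(y,v)} .$$

Then $\theta=1+O(\varepsilon)$ is positive, $a\partial_du=F_d-T$, and $\hat a\partial_dv=\theta(\tilde F_d-\tilde T)$. The Cauchy–Schwarz inequalities for $A$ and $\tilde A$ give $aF\cdot\nabla u\ge F_d^2$ and $\hat a\tilde F\cdot\nabla v\ge\theta\tilde F_d^2$. Hence

$$\begin{aligned}\mathcal D&\ge(F_d-\tilde F_d)(F_d-\theta\tilde F_d)+\tilde F_dT+\theta F_d\tilde T\\&\ge-C\varepsilon^2\tilde F_d^2+\tilde F_dT+\theta F_d\tilde T .\end{aligned}$$

The first term contributes at least $-C\varepsilon^2\omega^2/\eta=-C\omega$. By (4.6) with $K=C/\eta$,

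$$\psi'(Z)T=\sum_{j<d}\partial_{x_j}[O(1)]+O(1).$$

The factor $\tilde F_d$ does not depend on $x'$. Integration by parts in $x'$ therefore bounds the contribution of $\tilde F_dT$ by $C\varepsilon^{-1}\int_DG\le C\omega$. The term $\theta F_d\tilde T$ is treated in the same way in $y'$. Thus the second integral in (4.7) is at least $-C\omega$.

Finally, we replace $\psi(Z)(F_d-\tilde F_d)$ by $\sigma_d^b$ in the first integral, where $b=y-x$. Replacing $\tilde F$ by $\hat A(x,v)\nabla v$ costs at most $C\varepsilon\cdot\varepsilon^{-2}\int_DG\le C\omega$. The normal derivatives then leave the difference

$$\begin{aligned}&\psi(Z)(a\partial_du-\hat a\partial_dv)-1_{\{u>v\}}\big(a\partial_du-A_{dd}(x,v)\partial_dv\big)\\&\qquad=\partial_d\Big[\int_0^Z\psi-(Z_0)_+\Big]+O(\eta).\end{aligned}$$

The bracket is $O(\eta)$, so integration by parts bounds this contribution by $C\eta\varepsilon^{-2}=C\omega$. For $j<d$, the remaining difference is

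$$\big(\psi(Z)-1_{\{u>v\}}\big)\big(A_{dj}(x,u)\partial_ju-\hat A_{dj}(x,v)\partial_jv\big)-1_{\{u>v\}}E_{dj}(x,v)\partial_jv .$$

By (4.6) with $K=C$, and by (3.1) for the last term, it equals

$$\partial_{x_j}[O(\eta)]+\partial_{y_j}[O(\eta)]+O(\eta).$$

Its contribution is $O(\eta/\varepsilon)$. Since $\int\chi\,\sigma^b\cdot\nabla\varphi\,dx=O(\omega)$, inequality (4.7) becomes (4.4). ∎

## 5. UNIQUENESS AND SENSITIVITY ANALYSIS

The next lemma uses the standard barrier proof of the doubling property for nonnegative solutions of equations in double divergence form.

**LEMMA 5.1.** *Suppose $w=0$ on $\Gamma_1$ and $\mathcal I(\varphi)\le\mathcal E\|\varphi\|_{W^{2,\infty}}$ for all $\varphi\ge0$. Then $\|w\|_{L^1(\Omega)}\le C\mathcal E^{\gamma_0}$, where $\gamma_0>0$ depends only on the geometry and on $\lambda,\Lambda,L$.*

*Proof.* We may assume $\mathcal E\le1$. The choice $\varphi=1$ gives $\int_{\Gamma_2}\alpha w\le\mathcal E$. The choices $\|\varphi\|_\infty\pm\varphi$ give

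$$\Big|\int_\Omega\sigma\cdot\nabla\varphi\Big|\le C\mathcal E\|\varphi\|_{W^{2,\infty}}$$

for $\varphi$ of either sign.

Let $r\le1$, $z=(1-|x-x_0|^2/r^2)_+$, and $\varphi=z^j$. In $B_r=B_r(x_0)$,

$$\operatorname{div}_x(A\nabla\varphi)\ge r^{-2}z^{j-2}\big(4j(j-1)\lambda|x-x_0|^2r^{-2}-Cj\big).$$

For a fixed large $j$, this is at least $r^{-2}z^{j-2}$ outside $B_{r/8}$ and at least $-Cr^{-2}$ inside. If $B_r\subset\Omega$, then (2.1) yields

$$\int_{B_{r/2}}w\le C\int_{B_{r/8}}w+C\mathcal E.\tag{5.1}$$

Extend $w$ by zero. Inequality (5.1) also holds for a fixed small ball that meets $\partial\Omega$ only in $\Gamma_1$, or only in a part of $\Gamma_2$ where $\alpha$ is bounded away from zero. Indeed, the boundary term in (2.1) is then $O(\mathcal E)$. Choose such a ball with its center at distance $r/4$ outside $\Omega$. It follows that $\int w\le C\mathcal E$ over a fixed interior ball.

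Since $\Omega$ is Lipschitz and connected, each point at distance at least $s$ from $\partial\Omega$ is reached from that ball by a Harnack chain of $O(1+|\log s|)$ balls. Iterating (5.1) and covering, we obtain, for $0<s\le1$,

$$\int_{\{\operatorname{dist}(x,\partial\Omega)\ge s\}}w\le Cs^{-N}\mathcal E .$$

The integral over the rest of $\Omega$ is at most $Cs^{1/2}$. Optimize in $s$. ∎

**THEOREM 5.1.** *Under the assumptions of Section 1, let $u,v$ be weak solutions with the same law $A\in\mathcal A$ and the same $\alpha$. If $f\le\tilde f$, $g\le\tilde g$, and $u\le v$ on $\Gamma_1$, then $u\le v$ in $\Omega$.*

*In particular, (1.1) has exactly one solution $u(A)$. The map $A\mapsto u(A)$ is continuous from $\mathcal A$ with the weak\* topology to $L^2(\Omega)$.*

*Proof.* Here $\delta=0$. Letting first $\varepsilon\to0$ and then $\ell\to0$ in (4.1) gives $\mathcal I(\varphi)\le0$ for all $\varphi\ge0$. Lemma 5.1 implies $w=0$. Existence and continuity follow from Theorem 2.1, uniqueness, and the compact embedding of $H^1$ into $L^2$. ∎

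We call the boundary partition *regular* if, near each point of $\overline\Gamma_1\cap\overline\Gamma_2$, a bi-Lipschitz map takes $\Omega$ onto a half-ball and $\overline\Gamma_1$ onto half of its flat face. For a regular partition, Gröger's theorem [10] provides $p_0>2$ with the following property. If $2\le p\le p_0$ and $B(x)$ is measurable with $\lambda I\le B\le\Lambda I$, then $-\operatorname{div}(B\nabla\,\cdot\,)+1$ is an isomorphism from $W^{1,p}$ onto the dual of $W^{1,p'}$, both spaces with zero trace on $\Gamma_1$. The exponent $p_0$ and a bound for the inverse depend only on the geometry and on $\lambda,\Lambda$.

**THEOREM 5.2.** *In addition to the assumptions of Section 1, let the boundary partition be regular and $\bar u$ be Lipschitz. Let $f\in BV(\Omega)$, and let $g$ be the restriction of a function in $BV(\partial\Omega)$. Then (1.3) holds for all $A,\tilde A\in\mathcal A$. The constants $C,\gamma>0$ depend only on the geometry, on $\lambda,\Lambda,L$, and on the data $f,g,\alpha,\bar u$.*

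*Proof.* Put $u=u(A)$ and $v=u(\tilde A)$. For $p>2$ close to $2$, square integrable volume and boundary sources define bounded functionals on $W^{1,p'}$. Gröger's theorem, applied to $u-\bar u$ and $v-\bar u$, therefore bounds $u,v$ in $W^{1,p}$ uniformly in the laws. Hence $\omega(s)\le Cs^{1/2-1/p}$.

Mollifying the sources at scale $\tau$ gives $\mu(s)\le C(\tau+s\tau^{-d-1})$. Thus $\omega(s)+\mu(s)\le Cs^\beta$ for some $\beta\in(0,1)$.

For small $\delta>0$, choose $\varepsilon=\delta^{1/(N+\beta)}$ and $\ell=\varepsilon^{\beta/(2N)}$ in (4.1), where we may assume $N\ge1$. Lemma 5.1 bounds $\|(u-v)_+\|_{L^1}$ by a positive power of $\delta$. Interchange $u$ and $v$, and interpolate between $L^1$ and $L^p$. For $\delta$ bounded away from zero, the a priori bound suffices. For $\delta=0$, argue as in Theorem 5.1. ∎

*Remark 5.1.* If the states are also uniformly Hölder continuous, interpolation gives (1.3) in the maximum norm, with a smaller exponent. By De Giorgi's theorem, this is the case for the Dirichlet problem with bounded $f$ and Lipschitz $\bar u$. The estimate then controls the highest temperature in the body. ∎

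## 6. APPROXIMATION

Galerkin solutions are not assumed to be unique. Let $\mathcal S_h(A)$ denote the set of all of them.

**THEOREM 6.1.** *Under the assumptions of Section 1, problem (1.2) has a solution. Moreover,*

$$\lim_{h\to0}\ \sup_{A\in\mathcal A}\ \sup_{u_h\in\mathcal S_h(A)}\|u_h-u(A)\|_{L^2(\Omega)}=0.\tag{6.1}$$

*Proof.* By Theorem 5.1, $\Psi$ is continuous on the compact set $\mathcal U_{\rm ad}$.

Take any $h_k\to0$, $A_k\in\mathcal A$, and $u_k\in\mathcal S_{h_k}(A_k)$. Along a subsequence, $A_k\to A$ weakly\*. Theorems 2.1 and 5.1 show that both $u_k$ and $u(A_k)$ tend to $u(A)$ in $L^2$. This proves (6.1). ∎

We now turn to the orthotropic counterpart of the admissible set of [7], with the slope bound removed. Let $a_i^{\min}\le a_i^{\max}$ be Lipschitz functions with values in $[\lambda,\Lambda]$, constant on each side of an interval $[T_{\rm l},T_{\rm r}]$. Let $\mathcal U_{\rm ad}$ consist of the laws

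$$A=\operatorname{diag}(a_1(t),\dots,a_d(t)),\qquad a_i=a_i^{\min}+\vartheta_i\,(a_i^{\max}-a_i^{\min}),\tag{6.2}$$

where $\vartheta_i:\mathbb R\to[0,1]$ is measurable and constant on each side of that interval.

Let $\mathcal U_{\rm ad}^M$ be the subset in which the $\vartheta_i$ are continuous and piecewise linear, with $M\ge2$ equally spaced nodes from $T_{\rm l}$ to $T_{\rm r}$. The Approximate Maximization Problem is to maximize $\Phi(u_h)$ over $A\in\mathcal U_{\rm ad}^M$ and $u_h\in\mathcal S_h(A)$. These pairs form a compact set. We denote the maximum by $\Psi_h^M$ and a maximizing law by $A_h^M$.

**THEOREM 6.2.** *Let $\mathcal U_{\rm ad}$ be given by (6.2), and let $A^0$ solve (1.2).*

(i) *If $h\to0$ and $M\to\infty$ in any manner, then $\Psi_h^M\to\Psi(A^0)$. Every weak\* cluster point of $A_h^M$ solves (1.2).*

(ii) *Under the assumptions of Theorem 5.2,*

$$0\le\Psi(A^0)-\max_{\mathcal U_{\rm ad}^M}\Psi\le CM^{-\gamma}.$$

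*Under the same assumptions, imposing $|a_i'|\le C_L$ lowers the maximum by at most $CC_L^{-\gamma}$ for all sufficiently large $C_L$.*

*Proof.* Given $A\in\mathcal U_{\rm ad}$, define $\vartheta_i^M$ at each interior node as the mean of $\vartheta_i$ over the centered interval of one mesh length. At the end nodes, use the two exterior values of $\vartheta_i$. The integral of $\vartheta_i-\vartheta_i^M$ over any interval is $O(1/M)$. Since $a_i^{\max}-a_i^{\min}$ has bounded variation, the resulting law $A^M\in\mathcal U_{\rm ad}^M$ satisfies

$$\|A-A^M\|_K\le C/M .$$

In particular, $A^M\to A$ weakly\*. Assertion (i) follows from (6.1) and the continuity of $\Psi$.

For (ii), apply (1.3) with $A=A^0$. The law $A^M$ has Lipschitz constant at most $CM$, so we may choose $M$ proportional to $C_L$. ∎

## 7. EXAMPLES

In both examples, $\Omega=(0,1)^d$, $f=0$, and $\alpha=0$.

*Example 7.1.* Lipschitz continuity in $x$ cannot be replaced in Theorem 5.1 by Hölder continuity of any order below one. The construction is of a known type (cf. [1, 12]).

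Let $e(s)=cs^k(1-s)^k$, where $k\ge2$ and $c>0$ is so small that $|e'|\le1/2$ on $[0,1]$. Prescribe

$$a(s,s)=1,\qquad a(s,s+e(s))=1/(1+e'(s)).$$

Since $|e'|\le Ce^{1-1/k}$, this function is Hölder continuous of order $1-1/k$ on the union of the two graphs. It extends to $\mathbb R^2$ with the same regularity and with values in $[2/3,2]$.

Take $A=a(x_1,t)I$, $\bar u=x_1$ on the faces $x_1\in\{0,1\}$, and $g=0$ on the others. Both $x_1$ and $x_1+e(x_1)$ solve (1.1).

*Example 7.2.* Let $\Gamma_1$ be the face $x_1=0$, with $\bar u=0$. Let $g=1$ on the opposite face and $g=0$ elsewhere. For $A=2I$ and $A_k=(2+\sin kt)I$, we have $\|A_k-A\|_K$ of order $1/k$. The solutions satisfy

$$u=\frac{x_1}2,\qquad u-u_k=\frac{1-\cos ku_k}{2k},\qquad \partial_1u_k=\frac1{2+\sin ku_k}.$$

Thus $\|u-u_k\|_{L^2}$ is of order $1/k$, while the gradients do not converge strongly. The exponent in (1.3) cannot exceed one, and the $L^2$ norm cannot be replaced by the $H^1$ norm.

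*Remark 7.1.* We have not determined the best exponent in (1.3), nor a rate in (6.1). The proofs do not cover general Lipschitz boundaries, or composite bodies in which $A$ jumps in $x$. ∎

## REFERENCES

1. N. André and M. Chipot, A remark on uniqueness for quasilinear elliptic equations, *Banach Center Publ.* **33** (1996), 9–18.
2. P. Bénilan and M. G. Crandall, The continuous dependence on $\varphi$ of solutions of $u_t-\Delta\varphi(u)=0$, *Indiana Univ. Math. J.* **30** (1981), 161–177.
3. J. Carrillo and M. Chipot, On some nonlinear elliptic equations involving derivatives of the nonlinearity, *Proc. Roy. Soc. Edinburgh Sect. A* **100** (1985), 281–294.
4. G.-Q. Chen and K. H. Karlsen, Quasilinear anisotropic degenerate parabolic equations with time-space dependent diffusion coefficients, *Commun. Pure Appl. Anal.* **4** (2005), 241–266.
5. G.-Q. Chen and K. H. Karlsen, $L^1$-framework for continuous dependence and error estimates for quasilinear anisotropic degenerate parabolic equations, *Trans. Amer. Math. Soc.* **358** (2006), 937–963.
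6. G.-Q. Chen and B. Perthame, Well-posedness for non-isotropic degenerate parabolic-hyperbolic equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20** (2003), 645–668.
7. J. Chleboun, Reliable solution for a 1D quasilinear elliptic equation with uncertain coefficients, *J. Math. Anal. Appl.* **234** (1999), 514–528.
8. J. Douglas, Jr., T. Dupont, and J. Serrin, Uniqueness and comparison theorems for nonlinear elliptic equations in divergence form, *Arch. Rational Mech. Anal.* **42** (1971), 157–168.
9. H. Frid and Y. Li, A boundary value problem for a class of anisotropic degenerate parabolic-hyperbolic equations, *Arch. Rational Mech. Anal.* **226** (2017), 975–1008.
10. K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, *Math. Ann.* **283** (1989), 679–687.
11. I. Hlaváček, Reliable solution of a quasilinear nonpotential elliptic problem of a nonmonotone type with respect to the uncertainty in coefficients, *J. Math. Anal. Appl.* **212** (1997), 452–466.
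12. I. Hlaváček, M. Křížek, and J. Malý, On Galerkin approximations of a quasilinear nonpotential elliptic problem of a nonmonotone type, *J. Math. Anal. Appl.* **184** (1994), 168–189.
13. M. Khrais and B. Verfürth, Adaptive iterative numerical homogenization for quasilinear nonmonotone elliptic PDE, arXiv:2606.27256, 2026.
14. K. Kobayasi and H. Ohwa, Uniqueness and existence for anisotropic degenerate parabolic equations with boundary conditions on a bounded rectangle, *J. Differential Equations* **252** (2012), 137–167.
15. S. N. Kružkov, First order quasilinear equations in several independent variables, *Math. USSR-Sb.* **10** (1970), 217–243.
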